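# Planar Random Walks, diagonal convexity and the uniqueness of unbiased sequential estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the connected domains on which the simple planar Random Walk, observed until it exits, has a unique unbiased estimator of its step probabilities. They are exactly those that are convex along the two diagonals, and neither the domain nor the estimator needs to be bounded. For planar walks with arbitrary steps, an exterior cone condition decides the question at all large scales. In higher dimensions that condition is no longer necessary, but its lattice form characterizes uniqueness under all periods of inspection.

## 1. Introduction

A particle absorbed by a wall, or a pair of quantities monitored until an alarm is raised, can be modelled by a Random Walk (RW) that is stopped on leaving a domain. The numbers of steps of each kind then form a sequential multinomial sample. Stopping generally biases the sample proportions, but path counting gives an unbiased estimator. If this is the only unbiased function of the counts, it has minimum variance among all unbiased estimators.

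For two outcomes the uniqueness problem was solved by Girshick et al. (1946), Wolfowitz (1946) and Savage (1947). The estimator is unique among bounded ones exactly when the continuation points of each order form an interval. Lehmann and Stein (1950) treated unbounded estimators. Kremers (1990) and Koike (1993) extended the theory to several outcomes. Bibbona and Rubba (2011) proved that convexity of the continuation points of each order is sufficient for uniqueness among bounded estimators, and applied this to the simple RW on $\mathbb Z^2$ stopped at a line.

That example suggests a question which does not seem to have been considered. *If the line is replaced by an arbitrary boundary, for which shapes is the estimator unique?* We give a necessary and sufficient condition. It is weaker than convexity, and it depends on the orientation of the domain relative to the steps. For instance, the simple RW stopped on hitting a quarter plane has a unique estimator if the sides of the quarter plane are diagonal, but not if they are parallel to the axes. We also treat arbitrary planar steps, show that the phenomenon is special to the plane, and give an application to multistage trials.

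The form of the answer was suggested by Hörmander's description of the planar open sets that are convex for supports with respect to a differential operator (Hörmander, 1983, Theorem 10.8.3; cf. Kalmes, 2009). The related problem of extending discrete harmonic functions is discussed in Heilbronn (1949) and Guadie and Malinnikova (2013).

## 2. Unbiased sequential estimation for stopped Random Walks

Let $W_n$ be a RW on $\mathbb Z^d$, started at the origin, with distinct steps $a_1,\dots,a_k$ of unknown probabilities $p_1,\dots,p_k>0$. We assume that it can reach every lattice point. The convex hull $P$ of the set $A$ of steps then has the origin in its interior.

Let $X_n\in\mathbb N^k$ count the steps of each kind. Then $W_n=\pi(X_n)$, where $\pi(x)=\sum_j x_ja_j$. The *order* of $x$ is $|x|=\sum_j x_j$. We write $\delta_j$ for unit vectors, $z^x=\prod_j z_j^{x_j}$ and $s=z_1+\dots+z_k$. Since $-\sum_j a_j$ can be reached, there is a $\lambda\in\mathbb N^k$ with positive entries and $\pi(\lambda)=0$.

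Let $D\subsetneq\mathbb Z^d$ contain the origin. The walk is inspected with period $m$ and stopped at
$$N=\min\{n\in\{m,2m,\dots\}:W_n\notin D\}.$$
Unless otherwise stated, $m=1$. The *accessible region* $R$ is the set of possible values of $X_n$ for $n<N$. Its *boundary* $B$ is the set of possible values of $X_N$.

Let $\nu(x,y)$ count the paths of the counting process from $x$ to $y$ whose points before $y$ all lie in $R$, with $\nu(y,y)=1$. Put $\nu(y)=\nu(0,y)$. Then
$$\mathbb P_p(X_N=y)=\nu(y)p^y,\qquad y\in B.$$
The parameter space $\Theta$ consists of the positive probability vectors for which $N<\infty$ almost surely. It may be a proper part of the simplex. For $d=2$ and $m=1$ it is not empty, because centred planar walks are recurrent.

**Theorem 2.1** (Girshick et al., 1946; Koike, 1993). *For $p\in\Theta$, the ratio*
$$\hat p_i(y)=\nu(\delta_i,y)/\nu(y)\tag{1}$$
*is an unbiased estimator of $p_i$.*

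Since $X_N$ is sufficient, estimators will be functions on $B$. An estimator is *null* if it is integrable with mean zero for every $p\in\Theta$. The plan is *complete* if every null estimator vanishes identically, and *boundedly complete* if every bounded null estimator does. These properties say that (1) is unique among all, respectively all bounded, unbiased estimators.

A set $D\subset\mathbb Z^2$ is *connected* if it is connected by nearest-neighbour paths. It is *diagonally convex* if, on each line of slope $1$ or $-1$, every lattice point between two points of $D$ belongs to $D$.

**Theorem 2.2.** *Consider the simple RW on $\mathbb Z^2$, with steps $(\pm1,0)$, $(0,\pm1)$ and possibly a null step. For a connected domain $D$, finite or not, the following are equivalent:*

1. *the plan is complete;*
2. *the plan is boundedly complete;*
3. *$D$ is diagonally convex.*

For a vertex $v$ of $P$, let $\Gamma_v$ be the closed convex cone generated by $v-P$. A set $\Omega\subset\mathbb R^d$ satisfies the *exterior cone condition* if for every $\xi\notin\Omega$ one of the cones $\xi+\Gamma_v$ is disjoint from $\Omega$. Open convex sets satisfy it: take a vertex $v$ that maximizes a separating linear form.

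**Theorem 2.3.** *Consider any RW on $\mathbb Z^2$ as above. Let $\Omega\subsetneq\mathbb R^2$ be connected, contain the origin and equal the interior of its closure. Put $D_L=L\Omega\cap\mathbb Z^2$.*

*If $\Omega$ satisfies the exterior cone condition, the plan on $D_L$ is complete for every $L>0$. Otherwise, for all large $L$, it is not boundedly complete.*

The lattice form of the cones is
$$\Sigma_i=\Big\{\sum_{j\ne i}n_j(a_i-a_j):n_j\in\mathbb N\Big\}.$$
When $a_i$ is a vertex, $\Sigma_i\subset\Gamma_{a_i}$.

**Theorem 2.4.** *For any $d$ and any domain $D$, the following are equivalent:*

1. *the plan is complete for every period $m$;*
2. *the plan is boundedly complete for every period $m$;*
3. *for every lattice point $w\notin D$, one of the sets $w+\Sigma_i$ is disjoint from $D$.*

Three lemmas are used, and their proofs follow those of the theorems. The first two hold for any stopping rule that depends only on the counts. Once an index $i$ is fixed, $x'$ denotes $x$ with its $i$-th coordinate deleted. Vectors are compared coordinatewise.

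The first lemma refines the method of Savage (1947) and Bibbona and Rubba (2011), which lets $p$ approach a vertex of the simplex. We replace their inequality by a Taylor expansion at the vertex.

**Lemma 2.5.** *Let $\Delta$ be null. Put $f=\Delta\nu$ on $B$ and $f=0$ elsewhere, and define $g$ by the formal identity*
$$(1-s)\sum_{x\in\mathbb N^k} g(x)z^x=\sum_y f(y)z^y.\tag{2}$$
*Then $g(x)=0$ whenever there is an index $i$ such that*

*(a) for some constant $C$, every $u\in R$ satisfies $|u|\le C(1+|u'|)$;*

*(b) no $u\in R$ with $|u|=|x|$ satisfies $u'\le x'$.*

*In particular, the plan is complete if every $x\in B$ admits such an index.*

The second lemma is the classical device of trading a boundary point for its successors (cf. Girshick et al., 1946; Lehmann and Stein, 1950).

**Lemma 2.6.** *Let $H=\sum_x h(x)z^x$ be a non-zero polynomial divisible by $1-s$. Suppose that all its exponents lie in $R\cup B$, and that one of lowest order lies in $B$. Then the plan is not boundedly complete.*

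The third lemma is specific to the plane. Put
$$A_0=A\cup\{0\},\qquad E=\mathbb Z^2\setminus(D+A_0),\qquad \Lambda=\{x\in\mathbb Z^k:\pi(x)=0\}.$$
The polygons $e-P$ with $e\in E$ are called *tiles*. A *loop* is a path of the walk in $D$ from the origin to the origin.

**Lemma 2.7.** *Let $d=2$ and $m=1$, and suppose that*

*(i) every point of $D$ can be reached from the origin by a path of the walk in $D$;*

*(ii) the count vectors of loops generate the group $\Lambda$;*

*(iii) there is a lattice point $w\notin D$ such that each cone $w+\Gamma_v$ contains a point joined to the origin by a polygonal line that meets no tile.*

*Then the plan is not boundedly complete.*

**Proof of Theorem 2.4.** Clearly 1 implies 2. We shall use the identity
$$\pi(u)-\pi(x)=\sum_{j\ne i}(x_j-u_j)(a_i-a_j),\qquad\text{valid when }|u|=|x|.\tag{3}$$

Assume 3 and fix $m$. Let $y\in B$, $n=|y|$ and $w=\pi(y)$, and choose $i$ such that $w+\Sigma_i$ misses $D$. Accessible points whose order is a multiple of $m$ project into $D$. By (3), condition (b) therefore holds at $y$.

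To check (a), multiply $\lambda$ by an integer so that $q=|\lambda|$ is a multiple of $m$. Let $u\in R$ with $n+tq\le|u|<n+(t+1)q$, where $t\in\mathbb N$. A path to $u$ passes through some $\tilde u\in R$ of order $n+tq$, and $\pi(\tilde u)\in D$. The point $y+t\lambda$ has the same order and projects to $w$. By (3), some $j\ne i$ satisfies $\tilde u_j>y_j+t\lambda_j\ge t$. Hence $|u'|\ge t+1$ and $|u|<n+q|u'|$. Thus (a) holds, and Lemma 2.5 gives 1.

Now suppose that 3 fails at $w$. For each $i$ there are $n_{ij}\in\mathbb N$ with
$$w+\sum_{j\ne i}n_{ij}(a_i-a_j)\in D.$$
Put $r_i=\sum_{j\neq i} n_{ij}$ and $r=\sum_i r_i$. Adding a multiple of $\lambda$ if necessary, choose $y\in\mathbb N^k$ with $\pi(y)=w$ and all entries at least $r$. Take the period $m=|y|$.

No inspection occurs before time $m$. So $y\in B$, while the points
$$u^i=y+\sum_{j\ne i}n_{ij}(\delta_i-\delta_j)$$
belong to $R$. Let $x\ge y$ have order $2m$. Since $m\ge r$, some $i$ satisfies $x_i\ge y_i+r_i$. Then $x\ge u^i$, so $x\in R\cup B$. Lemma 2.6 applies to $H=z^y(1-s^m)$, and 2 fails. ∎

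**Proof of Theorem 2.2.** Again 1 implies 2. Given a lattice point $w\notin D$, use the sum and the difference of the two coordinates as new coordinates, centred at $w$. The cones $w+\Gamma_v$ become the four closed quadrants. Each non-null step changes both new coordinates by $\pm1$.

Assume 3. On each new axis, one of the two half-axes contains no point of $D$. These two half-axes bound a quadrant $Q$, and a path cannot leave the interior of $Q$ without landing on one of them. Since $D$ is connected, it either misses $Q$ or lies in its interior. In the second case it misses the opposite quadrant. Theorem 2.4 now gives 1.

If 3 fails, choose $w\notin D$ on a diagonal between two points of $D$. Each of the four quadrants contains one of these two points. We check the hypotheses of Lemma 2.7.

Condition (i) is connectedness. For (ii), note that $D$ contains a horizontal pair and a vertical pair of neighbours. Inserting a step and its reverse into a suitable loop shows that the sum of the count vectors of two opposite steps is a difference of loop counts. These two sums generate $\Lambda$, together with the count vector of the null step if there is one.

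For (iii), a tile is the $\ell^1$ unit ball about a point of $E$, and none of its lattice points is in $D$. A unit lattice segment that meets such a ball has an endpoint in it. Hence nearest-neighbour paths in $D$ meet no tile. Lemma 2.7 shows that 2 fails. ∎

**Proof of Theorem 2.3.** The first assertion follows from Theorem 2.4.

For the second, let $\xi\notin\Omega$ be such that every $\xi+\Gamma_v$ meets $\Omega$. As $\Omega$ is open, we can choose $\eta_v\in\Omega$ in the interior of $\xi+\Gamma_v$. As $\Omega$ is the interior of its closure, a small displacement of $\xi$ preserves this property and puts $\xi$ outside $\overline\Omega$. For large $L$, a lattice point $w$ nearest to $L\xi$ then satisfies
$$w\notin D_L,\qquad L\eta_v\in w+\Gamma_v\quad\text{for all }v.$$
Join each $\eta_v$ to the origin by a polygonal line in $\Omega$, and let $K$ be the union of these lines.

The group $\Lambda$ is generated by $\lambda$ and the vectors $b+t\lambda$, where $b$ runs over a basis and $t$ is fixed and large. These are count vectors of closed paths from the origin. Choose $r$ so that the disc of radius $r$ about the origin contains these paths, the polygon $P$, and a path of the walk from the origin to each of its four neighbours.

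Replace $D_L$ by the set $D$ of its points that the walk can reach without leaving $D_L$. This does not change the plan, and it ensures (i).

For large $L$, every lattice point within distance $2r+2$ of $LK$ belongs to $D_L$. A lattice point within distance $r$ of $LK$ can be joined to the origin by a nearest-neighbour path within distance $r+2$ of $LK$. Replacing each unit move by a path of the walk shows that this point belongs to $D$.

In particular (ii) holds. Moreover, a tile $e-P$ meeting $LK$ would have $e\in D$, which is impossible. So (iii) holds, and Lemma 2.7 applies. ∎

**Proof of Lemma 2.5.** After enlarging $C$, the inequality in (a) holds on $B$ as well. Since $|X_n'|/n\to1-p_i$ almost surely, $\Theta$ contains every positive $p$ with $1-p_i<1/C$.

Fix one such $p$ and put $\rho=\min_jp_j$ and $M=\mathbb E_p|\Delta|$. Then $|f(y)|\le M\rho^{-|y|}$. Substitute
$$z_i=1-\sum_{j\ne i}z_j,$$
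where the $z_j$, $j\neq i$, are complex numbers of modulus at most $\varepsilon<1/k$. For $y\in B$ we obtain
$$|f(y)z^y|\le M(2/\rho)^{C(1+|y'|)}\varepsilon^{|y'|}.$$
The number of $y\in B$ with a given value of $|y'|$ grows at most polynomially. For small $\varepsilon$, the series
$$\Phi(z')=\sum_y f(y)z^y$$
therefore converges uniformly to a holomorphic function, whose Taylor coefficients can be computed term by term. It vanishes for all small positive $z'$, because $\Delta$ is null. Hence all its Taylor coefficients vanish.

Let $n=|x|$. A path to a boundary point $y$ of order greater than $n$ passes through an accessible point of order $n$. By (b), $y'\not\le x'$. Such terms contribute no monomial dividing $(z')^{x'}$.

Since $s=1$ after our substitution, the remaining terms add up to
$$\sum_{|y|\le n}f(y)z^ys^{n-|y|}=\sum_{|u|=n}g(u)z^u.$$
Suppose that $g(x)\ne0$. Among the $u$ of order $n$ with $u'\le x'$ and $g(u)\ne0$, choose one with $|u'|$ smallest. The coefficient of $(z')^{u'}$ in $\Phi$ is then $g(u)$, a contradiction.

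Finally, if $\Delta\not\equiv0$, let $y$ have lowest order among the points where $\Delta\ne0$. By (2), $g(y)=f(y)\ne0$. This proves the last assertion. ∎

**Proof of Lemma 2.6.** Define
$$\Delta(y)=\sum_xh(x)\,\frac{\nu(x,y)}{\nu(y)},\qquad y\in B.$$
For $x\in R\cup B$ we have $\nu(x)\ge1$ and $\nu(x)\nu(x,y)\le\nu(y)$. So $\Delta$ is bounded.

If $p\in\Theta$, sampling started from such an $x$ stops almost surely. Thus $\sum_{y\in B}\nu(x,y)p^y=p^x$, and $\mathbb E_p\Delta=H(p)=0$. At an exponent $y\in B$ of lowest order, $\Delta(y)=h(y)/\nu(y)\ne0$. ∎

**Proof of Lemma 2.7.** We first show, using only (iii), that there is a finite non-empty set $T\subset\mathbb Z^2\setminus D$ with
$$\#\big((T+A_0)\cap E\big)<\#T.\tag{4}$$
This step is a lattice counterpart of the minimum principle used by Hörmander.

Let $[v,\tilde v]$ be an edge of $P$, and let $\ell$ be a non-zero linear form whose maximum on $P$ is attained along this edge. Consider the lattice points $t\notin D$ with $\ell(t)\le\ell(w)$. Join two of them by a segment whenever both belong to $e-A_0$ for some $e\in E$. Let $T_\ell$ be the component of $w$ in this graph.

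Suppose that $T_\ell$ is finite, and let $e\in(T_\ell+A_0)\cap E$. The set $e-A_0$ misses $D$ and contains a point of $T_\ell$. On this set, $\ell$ attains its minimum at $e-v$ and at $e-\tilde v$. So both these points belong to $T_\ell$. Consequently $e\mapsto e-v$ is an injection into
$$\{t\in T_\ell:t+v-\tilde v\in T_\ell\}.$$
This is a proper subset of the finite set $T_\ell$, so (4) holds.

It remains to exclude that $T_\ell$ is infinite for every edge. In that case, the segments of the component $T_\ell$ form an unbounded connected set $\gamma_\ell$ containing $w$. This set lies both in the union of the tiles and in the half-plane $\{\ell\le\ell(w)\}$.

Let $b_v\in w+\Gamma_v$ be the points given by (iii), and let $\sigma_v$ be the corresponding lines. For each edge $[v,\tilde v]$, oriented counterclockwise, form the closed curve
$$0\ \xrightarrow{\ \sigma_v\ }\ b_v\longrightarrow w+v\longrightarrow w+\tilde v\longrightarrow b_{\tilde v}\ \xrightarrow{\ \sigma_{\tilde v}\text{ reversed}\ }\ 0,$$
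whose three middle pieces are segments.

We have $\ell\ge0$ on $\Gamma_v$ and on $\Gamma_{\tilde v}$, and $\ell(v)=\ell(\tilde v)>0$. So the middle pieces, except possibly for $b_v$ and $b_{\tilde v}$, lie in $\{\ell>\ell(w)\}$. The rest of the curve meets no tile. The curve therefore avoids $\gamma_\ell$, and its winding number about $w$ is zero.

When these curves are added over all edges, everything cancels except the boundary of $w+P$. That boundary has winding number one about $w$. This contradiction proves (4).

We now turn $T$ into a null estimator. For $t\in T$ we seek a Laurent polynomial $G_t$ in $z_1,\dots,z_k$ whose exponents all project to $t$. Put $G_t=0$ for $t\notin T$. We require
$$G_e-\sum_jz_jG_{e-a_j}=0,\qquad e\in(T+A_0)\cap E.\tag{5}$$
The Laurent polynomials whose exponents project to a given lattice point form a free module of rank one over the integral domain $\mathbb R[\Lambda]$. Thus (5) is a homogeneous linear system over that ring. By (4) it has fewer equations than unknowns, so it has a non-zero solution.

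Put $G=\sum_tG_t$ and $H=(1-s)G$. By (5), every exponent of $H$ projects into $D+A_0$. The terms of lowest order in $H$ are those of $G$. Their exponents project into $T$, and hence outside $D$.

By (i), for each exponent $x$ of $H$ there is a $c_x\in R\cup B$ with $\pi(c_x)=\pi(x)$. Count vectors of loops are closed under addition. By (ii), we can therefore write
$$x-c_x=\mu_x^+-\mu_x^-,$$
where $\mu_x^\pm$ are count vectors of loops. Let $\mu=\sum_x\mu_x^-$.

Each $x+\mu$ is the sum of $c_x$ and the count vector of a loop. Running through that loop and then following a path to $c_x$ shows that $x+\mu\in R\cup B$. This point is in $B$ exactly when $\pi(x)\notin D$. Lemma 2.6 now applies to $z^\mu H$. ∎

## 3. Examples

### 3.1. The simple RW and two quarter planes

Half-planes are diagonally convex. Hence, for the walk stopped at a line in Bibbona and Rubba (2011), the estimators (1) are unique even among unbounded estimators. This holds on the restricted parameter space where the line is hit almost surely.

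Now stop the walk on hitting one of the quarter planes
$$Q_1=\{w:w_1\ge1+|w_2|\},\qquad Q_2=\{w:w_1\ge1,\ w_2\ge1\}.$$
The complement of $Q_1$ is diagonally convex, so the plan is complete. Its accessible region is not simple, that is, not convex at each order. Indeed, the count vector of the path $\uparrow\downarrow\rightarrow$ is a boundary point, and it is the midpoint of the accessible count vectors of $\uparrow\uparrow\rightarrow$ and $\downarrow\downarrow\rightarrow$.

The complement of $Q_2$ is not diagonally convex. For the walk without null steps, a null estimator is easy to exhibit. Let $U$ be the indicator that the path begins with one of
$$\rightarrow\rightarrow\uparrow,\qquad\uparrow\uparrow\rightarrow,\qquad\rightarrow\leftarrow\uparrow,\qquad\uparrow\downarrow\rightarrow,$$
minus the indicator that it begins with $\rightarrow\uparrow$. Both events have probability $p_\rightarrow p_\uparrow$. Thus $\mathbb E(U\mid X_N)$ is bounded and null. It equals $-1/2$ when the walk stops at time two.

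The same example works for the five-point domain $\{(0,0),(1,0),(2,0),(0,1),(0,2)\}$. By Theorem 2.2, uniqueness holds on every connected domain with fewer points.

### 3.2. RWs with more steps

For many step sets the criterion is exact without rescaling.

**Proposition 3.1.** *Let $A_0$ consist of all lattice points of a lattice polygon that is symmetric in both axes. Let $D$ be connected and contain, for each step $a$, all lattice points of some axis-parallel lattice rectangle, possibly degenerate, with diagonal $a$. Then completeness and bounded completeness are both equivalent to the following condition: for every lattice point $w\notin D$, some $w+\Gamma_v$ misses $D$.*

**Proof.** Sufficiency follows from Theorem 2.4. For necessity we check Lemma 2.7. The four unit vectors are steps, which gives (i).

By symmetry and convexity, a unit lattice segment that meets a tile has an endpoint in it. That endpoint is not in $D$. So nearest-neighbour paths in $D$ meet no tile, and (iii) holds wherever the condition fails.

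For (ii), work modulo the group generated by the loop counts. This group contains the count vector of every closed path in $D$. Cross a rectangle by the step $a$ and return along its sides. This expresses the count vector of $a$ through those of the unit steps, and shows that opposite unit steps cancel. Every element of $\Lambda$ thus reduces to a combination of the count vectors of $(1,0)$ and $(0,1)$. Applying $\pi$ shows that both coefficients vanish. ∎

For the walk with the eight king moves, the cones are the axis-parallel quadrants. Let $D$ be connected and contain a $2\times2$ block. The quadrant argument in the proof of Theorem 2.2 shows that uniqueness holds exactly when every row and every column meets $D$ in an interval. The roles of $Q_1$ and $Q_2$ are therefore exchanged.

### 3.3. The simple RW in higher dimensions

Theorem 2.3 fails in every dimension $d\ge3$. Consider the steps $\pm\delta_1,\dots,\pm\delta_d$ and the spiked cross-polytope
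$$\Omega=\{\|\xi\|_1<1\}\cup\{\|\xi\|_1<2,\ \|\xi\|_\infty>\tfrac34\|\xi\|_1\}.$$
It is connected and equals the interior of its closure. It violates the exterior cone condition at $\xi=(1/d,\dots,1/d)$. Indeed, $\xi+\Gamma_{\delta_j}$ contains $\delta_j\in\Omega$, and $\xi+\Gamma_{-\delta_j}$ contains $\xi-\delta_j/d\in\Omega$.

**Proposition 3.2.** *For $d\ge3$ and $L\ge13$, the plan on $D_L=L\Omega\cap\mathbb Z^d$ is complete.*

We use the following consequence of the hard Lefschetz theorem (Stanley, 1980; cf. Migliore and Nagel, 2011). In $\mathbb R[t_1,\dots,t_d]/(t_1^c,\dots,t_d^c)$, multiplication by $t_1+\dots+t_d$ is injective in degree $n$ whenever $2n+1\le d(c-1)$.

**Proof.** Let $\Delta$ be null and define $g$ by (2). It suffices to prove that $g(x)=0$ whenever $\pi(x)\notin D_L$, by the last paragraph of the proof of Lemma 2.5. We use downward induction on the level $n=\|\pi(x)\|_1$. By symmetry, at each stage we may take $\pi(x)\ge0$.

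For $n\ge2L$, apply Lemma 2.5 to the step $\delta_1$. Condition (a) holds because $D_L$ is bounded. Condition (b) follows from (3), since the sum of the coordinates is non-negative on the corresponding set $\Sigma_i$.

Now let $L\le n<2L$ and $c_n=\lfloor3n/4\rfloor+1$. A point $w$ of level $n$ is outside $D_L$ exactly when $\|w\|_\infty<c_n$. List the positive steps first, so that $x=(w+\mu,\mu)$ with $w,\mu\in\mathbb N^d$. For fixed $\mu$, put
$$\phi(t)=\sum_{w\in\mathbb N^d,\ |w|=n}g(w+\mu,\mu)\,t^w.$$

Let $e\in\mathbb N^d$ have level $n+1$ and $\|e\|_\infty<c_n$. Since $c_{n+1}\ge c_n$ and $c_{n+2}>c_n$, neither $e$ nor any of its neighbours belongs to $D_L$. So $f(e+\mu,\mu)=0$. By induction, $g$ vanishes over $e$ and over its neighbours of level $n+2$. Identity (2) therefore gives
$$\sum_{j:\,e_j\ge1}g(e-\delta_j+\mu,\mu)=0.$$
This says that $(t_1+\dots+t_d)\phi$ belongs to the ideal $(t_1^{c_n},\dots,t_d^{c_n})$.

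For $n\ge13$ we have $2n+1\le3\lfloor3n/4\rfloor\le d(c_n-1)$. Hence $\phi$ itself belongs to that ideal, which completes the induction. ∎

### 3.4. Extension of discrete harmonic functions

The same geometry answers a question in which the probabilities are fixed. Call $h$ *harmonic* at $w$ if $h(w)=\sum_jp_jh(w+a_j)$.

**Proposition 3.3.** *Fix positive probabilities for the simple RW on $\mathbb Z^2$, and let $D$ be connected. Every function on $D+A_0$ that is harmonic on $D$ extends harmonically to $\mathbb Z^2$ if and only if $D$ is diagonally convex.*

**Proof.** Let $V(S)$ be the space of functions with finite support contained in $S$. Put
$$\mathcal Kg(e)=g(e)-\sum_jp_jg(e-a_j).$$
This operator is injective on $V(\mathbb Z^2)$, being multiplication by a non-zero Laurent polynomial. Restriction of harmonic functions is the transpose of the natural map
$$V(D+A_0)/\mathcal KV(D)\longrightarrow V(\mathbb Z^2)/\mathcal KV(\mathbb Z^2).$$
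So restriction is onto exactly when every finitely supported $g$ with $\mathcal Kg=0$ on $E$ is supported in $D$.

If $D$ is not diagonally convex, the proof of Theorem 2.2 and inequality (4) give a non-zero $g\in V(T)$ with $\mathcal Kg=0$ on $E$.

If $D$ is diagonally convex and $g(w)\ne0$ for some $w\notin D$, take a cone $w+\Gamma_v$ that misses $D$. Among its points where $g\neq0$, choose $\tilde w$ maximizing a linear form that is positive on $\Gamma_v\setminus\{0\}$. Then $\tilde w+v\in E$, and $\mathcal Kg(\tilde w+v)$ is a non-zero multiple of $g(\tilde w)$. ∎

## 4. Uniqueness and multistage clinical trials

Lemma 2.5 also applies to the phase II designs of Zee et al. (1999), for which Bibbona and Rubba (2011) computed the estimators (1). Each patient is classified as a response, a non-response or an early progression. Let $r$ and $e$ be the current numbers of responses and early progressions.

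At an interim analysis the trial stops for efficacy if $r\ge\rho^P$ and $e\le\epsilon^P$. It stops for futility if $r\le\rho^I$ and $e\ge\epsilon^I$. The thresholds depend on the stage, and the number of stages is finite.

These regions need not be simple. Suppose that the first stage has 15 patients, with $\rho^I=1$, $\epsilon^I=8$ and $\rho^P\ge3$. The stopping point $(r,e)=(1,8)$ is then the midpoint of the continuation points $(0,7)$ and $(2,9)$.

Nevertheless, every such design is complete. Condition (a) holds because $R$ is finite. At an efficacy point, take $i$ to be response. Turning other outcomes into responses preserves the efficacy inequalities, so (b) holds. At a futility point, take $i$ to be early progression. At the final stage, (b) is vacuous.

The estimators (1) thus have uniformly minimum variance, as in the binomial trials of Jung and Kim (2004). Completeness of finite multinomial plans was studied by Kremers (1990), and we claim no priority for the finite case of Lemma 2.5.

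## 5. Conclusion

For the simple planar RW on a connected domain, diagonal convexity is necessary and sufficient for the uniqueness of the unbiased estimators. Allowing unbounded estimators makes no difference. For other planar steps the polygon $P$ determines the corresponding condition, exactly under the hypotheses of Proposition 3.1 and at all large scales in general. In higher dimensions, lattice cones characterize the domains on which uniqueness holds for every period of inspection. Proposition 3.2 shows that inspection at every step allows further shapes when $d\ge3$, and their geometric classification remains open.
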